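# A Complexity Trichotomy for Quantified Linear Programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

A Quantified Linear Program (QLP) is a system of linear inequalities whose variables are quantified, existentially or universally, over real intervals. We determine the complexity of deciding QLPs under every restriction of the constraint matrix to a finite set of row types. A row type lists the nonzero coefficients of the existential and of the universal variables in a constraint; the right-hand sides, the intervals and the quantifier string remain arbitrary. Each such problem is in `P`, is `PSPACE-complete`, or is `EXPTIME-complete`, and the case can be read off from the signs and the divisibility of the coefficients. The two completeness results also hold for infinite sets of row types. In particular, deciding QLPs with at most two existential variables per constraint is `PSPACE-complete`, and with three it is `EXPTIME-complete`. This answers two questions of Subramani.

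## 1 Introduction

Subramani [Sub03] proposed Quantified Linear Programming as a framework for schedulability queries in real-time systems. He gave a quantifier elimination procedure and proved that the ∀∃ case is `coNP-complete`. He then asked three questions: how hard is the general problem, which constraint structures make his procedure polynomial, and how hard is QLP(2), the case in which each constraint has at most two existential variables?

Behind all three is the question of how the shape of the constraints determines the difficulty of the game. We answer it for every finite set of permitted rows, with right-hand sides, ranges and quantifier strings unrestricted. Our contributions are the following:

1. A proof that each such class of QLPs is in `P`, `PSPACE-complete` or `EXPTIME-complete`, with an explicit criterion (Theorem 2.1).
2. A single algorithm that solves all the tractable classes, unless `P` = `PSPACE`. For finite sets of rows, this settles the algorithm-independent form of Subramani's second question.
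3. Proofs that QLP(2) is `PSPACE-complete`, and that QLP(3) and the general problem are `EXPTIME-complete`. These settle his other two questions.
4. A dichotomy between `P` and `EXPTIME-complete` for finite sets of rows that do not distinguish the two kinds of variables.

The boundary between the two hard cases is arithmetical as well as combinatorial. Difference constraints with a universal term of either sign give a `PSPACE-complete` problem. It stays in `PSPACE` if we also permit $x\ge u+2v+c$, and becomes `EXPTIME-complete` if we permit $x\ge u+\frac32v+c$ instead.

Section §2 states the classification, and Section §3 discusses earlier work. Sections §4 and §5 contain the decision procedures, and Sections §6 and §7 the lower bounds. Section §8 derives a taxonomy of QLPs, and Section §9 lists open problems.

## 2 Problem Statement

A QLP is a sentence

$$\mathbf G:\quad Q_1z_1\in I_1\ \ldots\ Q_Nz_N\in I_N\quad \mathbf A\vec z\le\vec b. \tag{1}$$

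Here $Q_i\in\{\exists,\forall\}$, each range $I_i$ is a nonempty bounded closed interval (possibly a point), and all data are rationals written in binary. The universal variables are $y_1,\ldots,y_n$, in order. The letters $x,u,v,w$ denote existential variables. We view $\mathbf G$ as a game between an existential player $\mathbf X$ and a universal player $\mathbf Y$. Completeness refers to polynomial time many-one reductions.

### 2.1 Constraint Languages

**Definition 2.1** *A* type *is a pair $(p\mid q)$ of finite multisets of nonzero rationals. A constraint has this type if, up to a positive factor, its nonzero coefficients are $p$ on the existential variables and $q$ on the universal variables. A negative entry of $p$ is a* head*, and a positive entry of $p$ is a* tail*. A* language *$\Gamma$ is a set of types, and* QLP$(\Gamma)$ *is the problem of deciding QLPs all of whose constraints have types in $\Gamma$.*

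**Definition 2.2** *A language is*

- binary*, if every type has at most two existential entries;*
- Horn*, if every type has at most one head;*
- linear Horn*, if it is Horn and every type with a head has at most one tail;*
- integral Horn*, if it is Horn and, in every type with a head, each tail is an integer multiple of the head.*

*The* mirror *of $\Gamma$ is obtained by negating all existential entries. We call $\Gamma$* dual *(linear, integral) Horn if its mirror is (linear, integral) Horn. We call $\Gamma$* thin *if it is binary, linear Horn or dual linear Horn.*

**Definition 2.3** *A type of $\Gamma$ is* terminal *if at least one of the following holds:*

1. *it has no existential entry;*
2. *$\Gamma$ is Horn and the type has no head;*
3. *$\Gamma$ is dual Horn and the type has no tail;*
4. *$\Gamma$ is thin and the type has exactly one existential entry.*

*The other types are* recurrent*. The language is* two-sided *if some recurrent type has a positive universal entry and some recurrent type has a negative universal entry. Otherwise it is* one-sided*.*

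**Theorem 2.1** *Let $\Gamma$ be a language.*

1. *If $\Gamma$ is one-sided, then* QLP$(\Gamma)$ *is in* `P` *when $\Gamma$ is finite, and in* `coNP` *in any case.*
2. *If $\Gamma$ is two-sided, and is thin, integral Horn or dual integral Horn, then* QLP$(\Gamma)$ *is* `PSPACE-complete`*.*
3. *In all other cases,* QLP$(\Gamma)$ *is* `EXPTIME-complete`*.*

Negating all existential variables shows that a language and its mirror have the same complexity. They also fall under the same case of the theorem.

*Example (1):* Let $D$ consist of the types of $x\ge u+y+c$ and $x\ge u-y+c$, where $c$ is an arbitrary constant.

| Permitted constraints | Complexity |
|---|---|
| $x\ge\frac12(u+v)+y+c$ and $u+v\le y+c$ | in `P` |
| $D$ | `PSPACE-complete` |
| $D$, $x\ge\frac12u+c$ and $u+v+w\le c$ | `PSPACE-complete` |
| $D$ and $x\ge u+2v+c$ | `PSPACE-complete` |
| $D$ and $x\ge u+\frac32v+c$ | `EXPTIME-complete` |

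### 2.2 Scenarios

A *scenario* is a string $s\in\{0,1\}^n$. It sets $y_j$ to its lower endpoint if $s_j=0$, and to its upper endpoint if $s_j=1$. An existential variable $x$ preceded by $i$ universal variables has a *copy* $x^\sigma$ for every $\sigma\in\{0,1\}^i$.

For a set $T$ of scenarios, let $LP(T)$ be the following system. For each $s\in T$, it contains all constraints of $\mathbf G$ and all existential range constraints, with $\vec y$ set by $s$ and each $x$ replaced by $x^{s_1\ldots s_i}$. The next lemma is known [Sub03, LMW10].

**Lemma 2.1** *$\mathbf G$ is true if and only if $LP(\{0,1\}^n)$ is feasible. Hence every* QLP$(\Gamma)$ *is in* `EXPTIME`*.*

**Proof:** Remove the quantifiers from right to left. The set of assignments to the remaining variables from which $\mathbf X$ wins stays convex, since projections, slices and intersections of convex sets are convex. Therefore each universal quantifier may be restricted to the two endpoints of its range. The winning strategies of the restricted game are the solutions of $LP(\{0,1\}^n)$, a linear program of exponential size. □

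The classification is unchanged if existential variables may have unbounded ranges, because bounds can always be added.

**Lemma 2.2** *Allow unbounded existential ranges. If $\mathbf G$ is true and has length $L$, then $\mathbf X$ can win with moves of absolute value at most $2^{\mathrm{poly}(L)}$.*

**Proof:** Write the constraints and the finite existential bounds as $A\vec x+B\vec y\le\vec b$. In this proof, "small" means at most $2^{\mathrm{poly}(L)}$ in absolute value. By strict complementarity [Sch86], there are vectors $d$ and $\mu$ of polynomial length with $Ad\le0$, $\mu\ge0$ and $\mu^TA=0$, such that each row has exactly one of $(Ad)_i<0$ and $\mu_i>0$. Let $I$ be the support of $\mu$. In a winning play, the $\mu$-weighted sum of the slacks is $\mu^T(\vec b-B\vec y)$. Hence the slacks in $I$ are small, and so is $A_I\vec x$.

Choose a basis of the columns of $A_I$ greedily from right to left. Every other column is a combination of later basis columns. We thus obtain a linear map $\pi$ such that $A_I\pi(\vec x)=A_I\vec x$, the vector $\pi(\vec x)$ is supported on the basis, and $\pi(\vec x)_j$ depends only on $x_1,\ldots,x_j$. By Cramer's rule, $\pi(\vec x)$ is small.

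Player $\mathbf X$ simulates a winning strategy and plays $\pi(\vec x)+td$. The rows in $I$ remain satisfied. A suitable fixed $t=2^{\mathrm{poly}(L)}$ satisfies all other rows. □

## 3 Motivation and Related Work

QLPs originate in parametric scheduling [GPS95], where start times are chosen while execution times are being revealed. A designer of a specification language needs to know which constraints can be offered without losing tractability. Further restricted fragments are studied in [WES17], and the polyhedral structure of QLPs in [LMW10]. If the universal variables range over all of $\mathbb R$, the problem is in `P` [RESW14]. For interval ranges, the strongest published lower bound that we know is the `coNP-hardness` of [Sub03].

Two statements of [Sub03] need comment, although we use neither. Its Theorem 5.2 asserts that all QLPs can be decided in `PSPACE`. The argument shows that moves can be taken rational, but does not bound their length (see Remark 7.1). By Theorem 2.1, the assertion is equivalent to `PSPACE` = `EXPTIME`. Its polynomial bound for totally unimodular matrices rests on their closure under Fourier-Motzkin elimination, which fails as stated. The rows $x+u+v$, $x+u$, $-x-v$, $-x$ form a totally unimodular matrix, but eliminating $x$ produces both $u+v$ and $u-v$. Total unimodularity is not a condition on individual rows, and it lies outside our classification.

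Classification by constraint language goes back to Schaefer [Sch78]. Over finite domains, every quantified constraint satisfaction problem is in $\Pi_2^P$ or is `PSPACE-complete` [Zhu24]. Chen [Che09] studied finite-domain languages that restrict only the existential variables. He proved `coNP` upper bounds under bounded alternation, and $\Pi_2^P$-hardness of extended Horn formulas under unbounded alternation. Our guarded rules are real-valued versions of his extended constraints, and the chain of clauses in Lemma 6.3 follows his `coNP-hardness` argument. The idea of freezing all but a few universal variables, used in Section §4, is that of collapsibility [Che08]. A related `PSPACE-completeness` result, for conditional temporal networks, is in [CR16].

Section §5 adapts the polygon method of Lueker, Megiddo and Ramachandran [LMR90] to the game tree. Section §7 uses the doubling formula of Stockmeyer and Meyer [SM73], stacks encoded as rationals as in [SS95], and expansions in a rational base as in [AFS08].

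Balaji et al. [BKN+19] showed, using a common offset to simulate subtraction, that comparing two outputs of an iterated $(\max,+)$ program is `EXPTIME-complete`. Zhao, Zhao and Gan [ZZG26, Lemma 46] prove `EXPTIME-hardness` of an iteration question for one fixed map. Lemma 7.1 is a statement of the same kind, which we prove in the form we need. The additional task here is to run such an iteration within bounded ranges, using whichever coefficients the language happens to provide.

## 4 The Algorithm for One-Sided Languages

Let $r\ge2$ bound the number of existential entries of a constraint, and let $r'$ bound the number of universal entries. For $J\subseteq\{1,\ldots,n\}$, put $T_J=\{s: s_j=1\text{ for all }j\notin J\}$.

```
Function ONE-SIDED-DECIDE(G)
1: If recurrent types have negative universal entries,
   substitute -y for every universal variable y
2: for each J with |J| <= (r+2) r' do
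3:    if LP(T_J) is infeasible then return (false)
4: end for
5: return (true)
```

Algorithm 4.1: Deciding a QLP over a one-sided language

Call a row of $LP(T)$ *terminal* if it comes from a constraint of terminal type.

**Lemma 4.1** *A minimal infeasible subsystem $S$ of $LP(\{0,1\}^n)$ has at most $r+2$ terminal rows.*

**Proof:** If $S$ contains a row without variables, then $S$ consists of that row. Otherwise, let $t$ variables occur in $S$. Helly's theorem gives $|S|\le t+1$. Each of the $t$ variables occurs with both signs. If one did not, we could solve the rows that avoid it, by minimality, and then move it far enough to satisfy the rest.

If $\Gamma$ is Horn, every variable is the head of some row, and no row has two heads. So at most one row has no head. Symmetrically, if $\Gamma$ is dual Horn, at most one row has no tail.

Let $\Gamma$ be thin, and let $k_i$ be the number of variables in row $i$. Then

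$$\sum_{i\in S}(2-k_i)\le 2(t+1)-2t=2.$$

By the previous paragraph, at most one row has $k_i>2$, and it contributes at least $2-r$. Hence at most $r$ rows have $k_i=1$. □

**Theorem 4.1** *Part 1 of Theorem 2.1 holds.*

**Proof:** After Step 1, all universal entries of recurrent types are positive. If $\mathbf G$ is true, every $LP(T)$ is feasible. Suppose that $\mathbf G$ is false, and take $S$ as in Lemma 4.1. Consider a map $\phi$ on scenarios such that:

(a) $\phi(s)_j$ depends only on $s_1,\ldots,s_j$;

(b) $\phi(s)\ge s$ coordinatewise;

(c) if a terminal row of $S$ comes from the constraint $C$ and the scenario $s$, then $\phi(s)$ and $s$ agree on the universal variables of $C$.

We claim that $LP(\mathrm{im}\,\phi)$ is infeasible. Given a solution, assign to $x^\sigma$ the value of $x^{\phi(\sigma)}$, which makes sense by (a). Consider a row of $S$ that comes from $C$ and $s$. Its existential part now has the value that it had for $C$ and $\phi(s)$. Its universal part is no larger, by (b) if $C$ is recurrent and by (c) if $C$ is terminal. Range constraints have no universal part. So $S$ is satisfied, a contradiction.

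Let $J$ index the universal variables of the constraints behind the terminal rows of $S$. Then $|J|\le(r+2)r'$. Setting all coordinates outside $J$ to $1$ defines a map with properties (a)–(c), so Algorithm (4.1) is correct. For finite $\Gamma$, the numbers $r$ and $r'$ are constants, and the algorithm solves polynomially many linear programs of polynomial size.

For arbitrary $\Gamma$, let $s^1,\ldots,s^k$ be the scenarios behind the terminal rows of $S$, so that $k=O(N)$. Put $\phi(s)_j=s_j$ if $s_1\ldots s_j$ is a prefix of some $s^i$, and $\phi(s)_j=1$ otherwise. This map satisfies (a)–(c). Every string in its image is a prefix of some $s^i$, possibly empty, followed by ones. The image is therefore a certificate of falsity of polynomial size, which can be checked by linear programming. □

## 5 Procedures in Polynomial Space

**Lemma 5.1** *If $\Gamma$ is integral Horn, then* QLP$(\Gamma)$ *is in* `PSPACE`*.*

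**Proof:** Write each constraint with a head as $x\ge\sum a_iu_i+\sum q_jy_j+c$, where the $a_i$ are positive integers. Let $\Delta$ be a common denominator, of polynomial length, of all the constants $c$, all range endpoints, and all products of a $q_j$ with an endpoint of $y_j$.

Round a solution of $LP(\{0,1\}^n)$ down to multiples of $1/\Delta$. Ranges and rows without a head remain satisfied. In a row with a head, the new right side is a multiple of $1/\Delta$ that is at most the old value of $x$. It is therefore at most the new value of $x$.

Both players can thus be confined to moves of polynomial length. The game is decided in alternating polynomial time, which equals `PSPACE`. □

For thin languages, we do not bound the length of the moves by a polynomial. We compute with long numbers without storing them.

**Lemma 5.2** *If $\Gamma$ is binary or linear Horn, then* QLP$(\Gamma)$ *is in* `PSPACE`*.*

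**Proof:** First let $\Gamma$ be binary. Put two new bounded existential variables $z,z'$ at the front of the quantifier string. For each scenario, describe the constraints and ranges by a family of compact convex polygons $P_{uv}$, one for each pair of existential variables. Polygons are listed by their vertices, and may be degenerate or empty.

We eliminate the original variables from right to left, keeping one family for each setting of the remaining universal variables. To eliminate a universal variable, intersect corresponding polygons of the two families for its endpoints. To eliminate an existential variable $x$, replace $P_{uv}$ by $P_{uv}\cap C_{uv}$, where

$$C_{uv}=\{(u,v):\exists x\ \ (u,x)\in P_{ux},\ (v,x)\in P_{vx}\}.$$

This is exact, since finitely many intervals have a common point if and only if every two of them do. The final polygon $P_{zz'}$ is the projection of the solution set of $LP(\{0,1\}^n)$.

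Suppose that every polygon has at most $t\ge2$ vertices before a step. For fixed $x$, the admissible pairs $(u,v)$ form a rectangle. Its corners move affinely between consecutive $x$-coordinates of vertices of $P_{ux}$ and $P_{vx}$. Hence $C_{uv}$ is the convex hull of at most $8t$ points, and after either kind of step every polygon has at most $9t$ vertices. Each new vertex is obtained from a bounded number of old ones by a bounded number of arithmetic operations. So bit lengths, with fractions left unreduced, also grow by at most a constant factor. All intermediate data have length $2^{O(N)}\mathrm{poly}(L)$.

One step can be performed in space logarithmic in this length. We enumerate bounded tuples of points to generate the candidate vertices. We discard a candidate if it repeats an earlier one, or lies in the convex hull of at most three candidates different from it. Only addition, multiplication and comparison of integers are needed, and these take logarithmic space. We compose the $N$ steps by recomputing each intermediate bit whenever it is requested. In this way, any bit of the description of $P_{zz'}$ is obtained in polynomial space.

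Now let $\Gamma$ be linear Horn. Set aside the constraints with more than two existential variables; they have no head. Test the remaining binary system as above. If it is feasible, its solution set is compact and closed under coordinatewise minimum, so it has a least element $\xi$ (cf. [CV72]). The whole system is feasible exactly when $\xi$ satisfies the rows that were set aside.

To compute the coordinate of $\xi$ at $x^\sigma$, give $z$ the range of $x$, and add $z\ge x$ to the initial family of one scenario extending $\sigma$. The required number is the least value of $z$ in $P_{zz'}$. We check the remaining rows one at a time. Each check takes $O(N)$ additions and multiplications of exponentially long numbers, which we again compose by recomputation. □

## 6 Derived Constraints and `PSPACE-hardness`

**Definition 6.1** *The* derivable *linear forms are the smallest family that contains the left-hand sides of the types of $\Gamma$, is closed under positive scaling and renaming of variables (preserving their kind), and is closed under the following operations:*

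1. *Delete a term.*
2. *From $f+w$ and $f'-w$, where $w$ is existential and occurs in neither $f$ nor $f'$, form $f+f'$. The forms $f$ and $f'$ may share variables.*

*We call $x\ge f$ derivable if $f-x$ is derivable.*

Any fixed finite set of derivable forms may be used in a reduction to QLP$(\Gamma)$, with arbitrary right-hand sides. A deleted or cancelled term is restored by a new variable with range $[0,0]$. A constraint $f+f'\le c$ is replaced by $f+w\le c$ and $f'-w\le0$. Here $w$ is a new innermost existential variable whose range contains all values of $f'$.

The second operation permits substitution: if $x\ge au+f$ and $u\ge f'$ are derivable and $a>0$, then so is $x\ge af'+f$.

**Lemma 6.1** *Let $\Gamma$ be two-sided. After passing to the mirror if necessary, there are positive rationals $\gamma,b_+,b_-$ such that*

$$x\ge\gamma u+b_+y\qquad\text{and}\qquad x\ge\gamma u-b_-y \tag{2}$$

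*are derivable. In case 3 of Theorem 2.1, we can also arrange that $\gamma$ is not an integer, and that $x\ge\gamma(u+v)$ and $x\ge2\gamma u$ are derivable.*

**Proof:** We may assume that $\Gamma$ is Horn, or that it is neither Horn nor dual Horn. Call the second possibility *mixed*. A mixed language derives $w+\alpha w'$ and $-w-\alpha'w'$ for some $\alpha,\alpha'>0$. Using these, we can reverse the sign of any existential term of a derivable form. Its magnitude is multiplied by $\alpha$ or $\alpha'$, and the other terms do not change.

If $\Gamma$ is not thin, it derives

$$x\ge au+bv\qquad(a,b>0). \tag{3}$$

For Horn $\Gamma$, delete terms from a type with a head and at least two tails. For mixed $\Gamma$, keep three existential terms of some type and reverse signs as needed.

Now fix a sign, and take a recurrent type with a universal entry of that sign. If $\Gamma$ is thin and Horn, it is linear Horn, so the type has one head and one tail. If $\Gamma$ is thin and mixed, the type has two existential entries, which we can turn into a head and a tail. If $\Gamma$ is not thin, the type has a head, after a sign reversal in the mixed case. We then derive $v\ge\pm b'y$ with $b'>0$, and substitute it into (3). In every case we obtain

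$$x\ge a_+u+b_+y,\qquad x\ge a_-u-b_-y\qquad(a_\pm,b_\pm>0).$$

Call $g>0$ a *gain* if $x\ge gu$ is derivable. Products of gains are gains, and $a_+,a_-$ are gains. Substitution gives (2) with $\gamma=a_+a_-$.

In case 3, there is a gain $\nu$ that is not an integer. If $\Gamma$ is Horn, it is not integral Horn, and deleting terms gives such a gain. If $\Gamma$ is mixed, then $a$ and $b$ are gains. Substituting $u\ge bw$ and $v\ge aw$ into (3) shows that $2ab$ is a gain, as well as $ab$. Hence there is a gain $g\ne1$. If $g<1$, take $\nu=g$. If $g>1$, reverse both signs in $x\ge g^ku$. This yields the gain $\alpha/(\alpha'g^k)$, which is below $1$ for large $k$.

Finally, put $\gamma=a_+a_-ab\,\nu^k$, with $k$ so large that $\gamma$ is not an integer. The quotients of $\gamma$ by $a_+$, $a_-$, $a$ and $b$ are all gains, so substitution gives the four required constraints. □

**Definition 6.2** *A* guarded program *has existential variables with bounded ranges and Boolean universal variables. It may use derivable constraints without universal variables, taken from a fixed finite list. It may also use* guarded rules*: constraints $x\ge\gamma u$ that are imposed only when a specified universal variable has a specified value.*

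**Lemma 6.2** *For two-sided $\Gamma$, deciding guarded programs reduces to* QLP$(\Gamma)$*.*

**Proof:** Let all existential ranges lie in $[-R,R]$, with $R>0$. Give each universal variable the range $[0,M]$, where $M=(\gamma+1)R/\min(b_+,b_-)$. Replace rules guarded by $y=1$ and by $y=0$, respectively, with

$$x\ge\gamma u+b_+(y-M)\qquad\text{and}\qquad x\ge\gamma u-b_-y.$$

At one endpoint of $[0,M]$, each is the original rule. At the other endpoint it follows from the ranges. Now apply Lemma 2.1. □

**Lemma 6.3** *If $\Gamma$ is two-sided, then* QLP$(\Gamma)$ *is* `PSPACE-hard`*, and its restriction to the prefix $\forall^*\exists^*$ is* `coNP-hard`*.*

**Proof:** Let $\Phi=Q_1y_1\ldots Q_ny_n\,(C_1\wedge\cdots\wedge C_m)$ be a quantified Boolean formula with clauses $C_j$. We build a guarded program with the quantifier string

$$\exists u_0,v_0,w_0\ \forall y_1\ \exists u_1,v_1,w_1\ \ldots\ \forall y_n\ \exists x_0,\ldots,x_m.$$

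Put $u_n=x_0$ and $v_n=x_m$. Writing $u\to x$ for $x\ge\gamma u$, the rules are:

1. $x_{j-1}\to x_j$, guarded by $\ell$, for each literal $\ell$ of $C_j$;
2. if $Q_i=\exists$, the unguarded rules $u_{i-1}\to u_i$ and $v_i\to v_{i-1}$;
3. if $Q_i=\forall$, the rules $u_{i-1}\to u_i$ and $v_i\to w_{i-1}$ guarded by $y_i=0$, and the rules $w_{i-1}\to u_i$ and $v_i\to v_{i-1}$ guarded by $y_i=1$.

The rules imposed in the various scenarios form a directed graph on the copies of the variables. For a scenario $s$, there is a path from $u_n^s$ to $v_n^s$ exactly when $s$ satisfies all clauses. The part of the graph below a prefix $\sigma$ joins the parts below $\sigma0$ and $\sigma1$ in parallel for an existential quantifier, and in series for a universal one. By induction, $v_0$ is reachable from $u_0$ if and only if $\Phi$ is true.

Let $[l,h]=[0,1]$ if $\gamma<1$, and $[l,h]=[-1,0]$ if $\gamma\ge1$. Give every variable this range, and fix $u_0=h$ and $v_0=l$. A path of length $k$ from $u_0$ to $v_0$ forces $v_0\ge\gamma^kh>l$, so the program is false. If there is no path, assign $h$ to the copies reachable from $u_0$ and $l$ to the others. Since $\gamma h\le h$ and $\gamma l\le l$, all rules hold. Thus the program is true if and only if $\Phi$ is false, and `PSPACE` is closed under complement.

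For the second claim, keep only the rules of item 1, and fix $x_0=h$ and $x_m=l$. The program is true if and only if the clauses are unsatisfiable. The translation to $\Gamma$ adds only innermost existential variables and variables with range $[0,0]$, which may be placed anywhere. So it preserves the prefix $\forall^*\exists^*$. □

Lemmas 5.1, 5.2 and 6.3, together with their mirror images, prove part 2 of Theorem 2.1.

## 7 `EXPTIME-hardness`

In this section, $\Gamma$ falls under case 3 and $\gamma$ is given by Lemma 6.1. All norms are maximum norms. We first encode a computation as the iteration of a monotone map. We then express exponentially many iterations by a short guarded program. Finally, we use the non-integrality of $\gamma$ to keep the iterates within ranges of polynomial length.

### 7.1 A Hard Monotone Map

**Lemma 7.1** *There is a fixed map $F:\mathbb R^{2d}\to\mathbb R^{2d}$, each coordinate of which is a maximum of finitely many linear forms with nonnegative integer coefficients, for which the following problem is* `EXPTIME-hard`*. Given $\vec r\in\mathbb Q^d$ and $k$ in unary, is the first coordinate of $F^{2^k}(\vec r,-\vec r)$ at most $0$?*

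**Proof:** A maximum will select the instruction to be executed. Each selection adds a data-dependent fee to all coordinates. We cancel these fees exactly by paying them in advance.

*The machine.* We use a finite control and two stacks $X,Y$ over $\{1,\ldots,m\}$, each with a marker $\#$ at its bottom and nowhere else. A step pops the top symbol of $X$. Depending on this symbol and the state, it changes the state and pushes a word without $\#$ onto $Y$. Popping $\#$ ends a *sweep*. In that same step, the machine either turns, by moving the stack $Y$ to $X$ and resetting $Y$ to $\#$, or halts, by emptying both stacks and entering an accepting or a rejecting state. It halts in no other way, and halted configurations do not change.

One sweep can turn a configuration of a one-tape Turing machine into the reversal of the next configuration. Hence a fixed machine of this kind decides an `EXPTIME-complete` language within $2^k$ steps, where $k$ is polynomial in the length of the input.

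*The registers.* Let $\lambda\in(0,\frac12]$ be a rational that we fix later. The following functions are $0$ on the empty stack. On a stack with top symbol $a$ and remainder $W$, put

$$\begin{aligned}
\mathrm{val}(aW)&=a+\frac{\mathrm{val}(W)}{4(m+1)},\\
\mathrm{fee}(aW)&=2a\,\mathrm{val}(aW)-a^2,\\
\mathrm{debt}(aW)&=\mathrm{fee}(aW)+\lambda\,\mathrm{debt}(W).
\end{aligned}$$

Then $\mathrm{val}(aW)\in[a,a+\frac14]$, $0\le\mathrm{fee}\le(m+1)^2$ and $0\le\mathrm{debt}\le2(m+1)^2$. Encode a configuration by

$$\vec r=\big((e_q)_q,\ 1,\ \mathrm{val}(X),\ \mathrm{val}(Y),\ \mathrm{debt}(Y),\ p\big)\in\mathbb Q^d.$$

Here $e_q$ is the indicator of state $q$, with the rejecting state listed first. The *payment* $p$ equals $\mathrm{debt}(X)$ at the start of a sweep, and $0$ at all other times. The constant register lets us treat affine functions as linear.

An *instruction* $\beta$ is a pair $(q,a)$ with $q$ non-halting, or a halting state. Executing $\beta$ acts on $\vec r$ by a linear map $L_\beta$. Indeed, popping a known symbol is affine in $\mathrm{val}(X)$, pushing a known symbol is affine in $\mathrm{val}(Y)$ and $\mathrm{debt}(Y)$, and turning or halting only copies and resets registers. The entries of $L_\beta$ are polynomials in $\lambda$. So there is an integer $C$, independent of $\lambda$, such that $\|L_\beta\vec r\|\le C$ for every instruction and every encoded configuration.

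*Selecting the instruction.* Let $K=(m+1)^2+1$, and define

$$G_{(q,a)}(\vec r)=2a\,\mathrm{val}(X)-a^2+K(e_q-1),\qquad G_q(\vec r)=K(e_q-1)\ \text{ for halting }q.$$

The correct instruction has $G_\beta=\mathrm{fee}(X)$. Note that $2a\xi-a^2=\xi^2-(\xi-a)^2$. An instruction with the wrong state therefore has $G_\beta\le-1$. One with the right state and the wrong symbol falls short of $\mathrm{fee}(X)$ by at least $\frac9{16}-\frac1{16}=\frac12$. Put

$$\varphi^\pm_{\beta,i}(\vec r)=\pm(L_\beta\vec r)_i+4C\,(G_\beta(\vec r)-p).$$

An incorrect instruction gains at most $2C$ in the first term and loses at least $2C$ in the second. Hence, if $\vec r\,'$ encodes the next configuration,

$$\max_\beta\varphi^\pm_{\beta,i}(\vec r)=\pm r'_i+4C\,(\mathrm{fee}(X)-p). \tag{4}$$

*The map.* The coefficients of the forms $\varphi^\pm_{\beta,i}$ are bounded in absolute value by an integer $C'\ge2$ that does not depend on $\lambda$. Now fix $\lambda=1/(dC')$. For $\vec w=(\vec w^+,\vec w^-)\in\mathbb R^{2d}$, let $\bar w$ be the mean of all $2d$ coordinates, and define

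$$F_i^\pm(\vec w)=\max_\beta\Big[\bar w+\lambda\,\varphi^\pm_{\beta,i}\Big(\frac{\vec w^+-\vec w^-}{2}\Big)\Big].$$

Every coefficient in the bracket is at least $\frac1{2d}-\frac{\lambda C'}2=0$.

Let $\vec r_t$, $X_t$ and $p_t$ refer to time $t$. By (4) and induction,

$$F^t(\vec r_0,-\vec r_0)=\omega_t\vec1+\lambda^t(\vec r_t,-\vec r_t),\qquad \omega_t=4C\lambda\sum_{j<t}\lambda^j\big(\mathrm{fee}(X_j)-p_j\big).$$

A sweep that starts at time $t_0$ pops one symbol per step until $X$ is exhausted. Over this sweep,

$$\sum_j\lambda^j\,\mathrm{fee}(X_j)=\lambda^{t_0}\,\mathrm{debt}(X_{t_0})=\sum_j\lambda^jp_j.$$

After halting, all fees and payments vanish. Hence $\omega_{2^k}=0$. The first coordinate at time $2^k$ is thus $0$ if the machine accepts, and positive if it rejects.

The vector $\vec r_0$ is computable in polynomial time. Since $F$ is positively homogeneous, multiplying it by a common denominator makes its coefficients integers without changing any sign. □

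### 7.2 Iteration by Alternation

Let $H:\mathbb R^{2d}\to\mathbb R^{2d}$ be a fixed monotone, positively homogeneous map such that $\vec x\ge H(\vec u)$ is a finite conjunction of derivable constraints. Let $\Pi^H_0(\vec u,\vec x)$ be this conjunction, and define

$$\begin{aligned}
\Pi^H_{k+1}(\vec u,\vec x):\quad\exists\vec w\ \forall y\ \exists\vec u',\vec x'\ \big[\ &(y=0\Rightarrow\vec u'\ge\gamma\vec u\ \wedge\ \vec w\ge\gamma\vec x')\\
\wedge\ &(y=1\Rightarrow\vec u'\ge\gamma\vec w\ \wedge\ \vec x\ge\gamma\vec x')\ \wedge\ \Pi^H_k(\vec u',\vec x')\ \big].
\end{aligned}$$

All quantified existential variables have the range $[-R,R]$. With its quantifiers moved to the front, $\Pi_k^H$ is a guarded program with $O(k)$ variables and constraints. Put

$$\hat H=\gamma^4H,\qquad H_k=\gamma^{-4}\hat H^{2^k},\qquad g=\max(\gamma,1/\gamma).$$

By homogeneity, $H_0=H$ and $H_{k+1}=\gamma^4H_k\circ H_k$.

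**Lemma 7.2**

1. *$\Pi^H_k(\vec u,\vec x)$ implies $\vec x\ge H_k(\vec u)$.*
2. *If $\|\hat H^i(\vec u)\|\le\rho$ for $0\le i\le2^k$, and $R\ge g^{k+4}\rho$, then $\Pi^H_k(\vec u,H_k(\vec u))$ holds.*

**Proof:** Both claims are immediate for $k=0$. We pass from $k$ to $k+1$.

For the first claim, the branch $y=0$ gives $\vec w\ge\gamma^2H_k(\vec u)$, and the branch $y=1$ gives $\vec x\ge\gamma^2H_k(\vec w)$. Monotonicity yields $\vec x\ge H_{k+1}(\vec u)$.

For the second claim, let $\vec a=\hat H^{2^k}(\vec u)$ and $\vec b=\hat H^{2^{k+1}}(\vec u)$, so that $\vec x=\gamma^{-4}\vec b$. Player $\mathbf X$ chooses $\vec w=\gamma^{-2}\vec a$, and then

$$(\vec u',\vec x')=\begin{cases}(\gamma\vec u,\ \gamma^{-3}\vec a)&\text{if }y=0,\\ (\gamma^{-1}\vec a,\ \gamma^{-5}\vec b)&\text{if }y=1.\end{cases}$$

These moves have norm at most $g^5\rho\le R$, and the imposed rules hold with equality. In both branches, $\vec x'=H_k(\vec u')$, and $\|\hat H^i(\vec u')\|\le g\rho$ for $0\le i\le2^k$. The induction hypothesis applies with $g\rho$ in place of $\rho$. □

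### 7.3 Contraction from a Non-Integer

After $2^k$ iterations, a vector may have grown by a doubly exponential factor. We must therefore start from a doubly exponentially small one. The language need not have any gain below $1$, so we obtain a contraction by cancellation.

If $x\ge f$ and $x\ge f'$ are derivable, then so is $x\ge\gamma(f+f')$. A binary tree of depth $j\ge1$, with unused leaves deleted, shows that

$$x\ge\gamma^j\sum_im_iu_i\quad\text{is derivable for all integers }m_i\ge0\text{ with }\sum_i m_i\le2^j. \tag{5}$$

**Lemma 7.3** *For every $\epsilon>0$, there are rationals $A,B\ge0$ with $0<A-B\le\epsilon$ such that $x\ge Au+Bv$ is derivable.*

**Proof:** If $\gamma<1$, take $B=0$ and let $A$ be a large power of $\gamma$. Otherwise, write $\gamma=P/Q$ in lowest terms, so that $P>Q\ge2$.

For $e\ge1$, we expand $Q^{-e}$ in base $\gamma$ with bounded digits. Start with $\xi_0=Q^{-e}$. Suppose that $i<e$ and that $Q^{e-i}\xi_i$ is an integer. Since $Q$ is invertible modulo $P$, we can choose $n_i\in\{0,\ldots,P-1\}$ such that $P$ divides $Q^{e-i}(\xi_i-n_i)$. Put $\xi_{i+1}=(\xi_i-n_i)/\gamma$. Then $Q^{e-i-1}\xi_{i+1}$ is an integer. Moreover, $|\xi_i|\le PQ$ implies $|\xi_{i+1}|\le Q(Q+1)\le PQ$. With $n_e=\xi_e$, we have

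$$Q^{-e}=\sum_{i=0}^en_i\gamma^i,\qquad n_i\in\mathbb Z,\quad|n_i|\le PQ.$$

Fix $j$ with $2^j\ge PQ$. Let $t_i=\gamma^jn_iu$ if $n_i\ge0$, and $t_i=\gamma^j|n_i|v$ otherwise. By (5), $x\ge t_i$ is derivable. Put $f_{e+1}=0$ and $f_i=\gamma(t_i+f_{i+1})$. Then $x\ge f_0$ is derivable, and $f_0=Au+Bv$ with $A-B=\gamma^{j+1}Q^{-e}$. Since $j$ does not depend on $e$, a large $e$ completes the proof. □

**Theorem 7.1** *Part 3 of Theorem 2.1 holds.*

**Proof:** Membership is Lemma 2.1. For hardness, we reduce from the problem of Lemma 7.1.

By (5), there is a $j$ such that $H=\gamma^jF$ meets the assumptions of Section §7.2. Fix an integer $c\ge0$ with $\|\hat H(\vec u)\|\le2^{2^c}\|\vec u\|$ for all $\vec u$. By Lemma 7.3, fix $A$ and $B$ with $\eta=\gamma^4(A-B)\in(0,\frac12]$. The map

$$S(\vec u^+,\vec u^-)=(A\vec u^++B\vec u^-,\ A\vec u^-+B\vec u^+)$$

also meets those assumptions, and $\hat S(\vec r,-\vec r)=\eta\,(\vec r,-\vec r)$. All these choices depend only on $\Gamma$.

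Given $\vec r$ and $k$, put $R=g^{k+c+8}\max(1,\|\vec r\|)$, and form the guarded program

$$\exists\vec u,\vec v,\vec x\quad\Pi^S_{k+c}(\vec u,\vec v)\ \wedge\ \Pi^H_k(\vec v,\vec x).$$

The two conjuncts have disjoint quantified variables, and we concatenate their quantifier strings. All ranges are $[-R,R]$, except that $\vec u$ is fixed to $(\vec r,-\vec r)$ and $x_1$ has the range $[-R,0]$. The program is constructed in polynomial time. Put

$$\vec v^*=S_{k+c}(\vec u)=\gamma^{-4}\eta^{2^{k+c}}\vec u,\qquad\vec x^*=H_k(\vec v^*).$$

By homogeneity, $\vec x^*$ is a positive multiple of $F^{2^k}(\vec r,-\vec r)$.

If the program is true, Lemma 7.2 gives $\vec v\ge\vec v^*$ and then $\vec x\ge\vec x^*$. Hence $x_1^*\le0$.

Conversely, suppose that $x_1^*\le0$. We have $\|\hat S^i(\vec u)\|\le\|\vec r\|$ for all $i$. For $0\le i\le2^k$,

$$\|\hat H^i(\vec v^*)\|\le2^{2^{k+c}}\cdot g^4\,2^{-2^{k+c}}\|\vec r\|=g^4\|\vec r\|.$$

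So $\vec v^*$ and $\vec x^*$ lie in their ranges, and the second part of Lemma 7.2 applies to both conjuncts. The program is true.

Lemma 6.2 now gives the reduction to QLP$(\Gamma)$. This completes the proof of Theorem 2.1. □

**Remark 7.1** *Fix $\vec u=(\vec1,-\vec1)$, and add $\vec v^++\vec v^-\le\vec0$ to $\Pi_k^S(\vec u,\vec v)$. With $R=g^{k+4}$, the result is a true program of size polynomial in $k$. It forces $v_1^+=\gamma^{-4}\eta^{2^k}$, a move with exponentially many bits.*

## 8 A Taxonomy of QLPs

We now classify QLPs by existential support, by unsorted rows, and by quantifier string. As in [Sub03], QLP$(i)$ denotes the case in which every constraint has at most $i$ existential variables and any number of universal ones.

**Theorem 8.1** QLP(1) *is in* `P`*, and* QLP(2) *is* `PSPACE-complete`*. For $i\ge3$,* QLP$(i)$ *is* `EXPTIME-complete`*, as is the unrestricted problem.*

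**Proof:** For QLP(1), eliminate variables from right to left as in [Sub03]. A universal variable is replaced in each row by its worse endpoint. Fourier-Motzkin elimination of an existential variable produces rows without existential variables, and these are never combined again. So only quadratically many rows arise, each of polynomial length.

The language of QLP(2) is binary and two-sided. The remaining languages are two-sided, and are not binary, Horn or dual Horn. Apply Theorem 2.1. □

**Theorem 8.2** *Let $\Lambda$ be a finite set of vectors of nonzero rationals. Consider the QLPs in which the nonzero coefficients of every row form a vector of $\Lambda$, with variables of either kind allowed in every position. The problem is in* `P` *if one of the following holds:*

1. *every vector has at most two entries;*
2. *every vector has at most one negative entry;*
3. *every vector has at most one positive entry.*

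*Otherwise it is* `EXPTIME-complete`*.*

**Proof:** In the first case, the language is binary and its recurrent types have no universal entries. In the second, it is Horn, and the only negative entry of a recurrent type is its head. The third case is symmetric. In all three cases the language is one-sided.

Otherwise, the language is not binary, Horn or dual Horn, so every type with an existential entry is recurrent. A vector with two negative entries gives a recurrent type with a negative universal entry. A vector with two positive entries gives one with a positive universal entry. Case 3 of Theorem 2.1 applies. □

Since `P` ≠ `EXPTIME`, this characterization of tractability needs no complexity assumption.

**Theorem 8.3** *Let $\Gamma$ be finite, and fix $k\ge1$. Restricted to at most $k$ blocks of universal quantifiers,* QLP$(\Gamma)$ *is in* `P` *if $\Gamma$ is one-sided, and is* `coNP-complete` *otherwise.*

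**Proof:** By Theorem 4.1 and Lemma 6.3, only membership in `coNP` remains. Let $\mathbf G$ be false. We construct sets $\Sigma_i$ of endpoint assignments to the first $i$ universal blocks, such that the scenarios extending $\Sigma_i$ give an infeasible system. The set $\Sigma_0$ consists of the empty assignment.

The system for $\Sigma_i$ contains at most $N|\Sigma_i|$ copies of variables that precede block $i+1$. For each extension $\tau$ of a member of $\Sigma_i$ to that block, let $K_\tau$ be the set of values of these copies that extend to a solution for the scenarios below $\tau$. Each $K_\tau$ is convex. The systems for different $\tau$ share no other variables, so the sets $K_\tau$ have empty intersection. By Helly's theorem, at most $N|\Sigma_i|+1$ of them already have empty intersection. Let $\Sigma_{i+1}$ consist of their indices.

Then $|\Sigma_k|\le(N+1)^k$, and the infeasibility of $LP(\Sigma_k)$ can be verified in polynomial time. □

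## 9 Conclusion

Every finite set of row types defines a class of QLPs that is in `P`, `PSPACE-complete` or `EXPTIME-complete`, when right-hand sides, ranges and quantifier strings are unrestricted. Two features of the classification deserve notice:

1. The signs of the universal coefficients in the recurrent types decide whether a finite language falls under the tractable case. For a two-sided language, the existential coefficients alone decide which of the two hard cases applies.
2. Unless `P` = `NP`, a finite language that is tractable for the prefix $\forall^*\exists^*$ is tractable under unbounded alternation.

The following problems remain open:

1. Which infinite one-sided languages are in `P`? The bound `coNP` is attained, since the hard instances of [Sub03] use a linear Horn language without recurrent types.
2. Is there a similar classification for restrictions on columns as well as rows? An example is the scheduling model of [GPS95], in which each universal variable is tied to one start time.
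3. Which languages of case 3 remain `EXPTIME-hard` when ranges and right-hand sides are written in unary?
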